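# How many tours approximate the Pareto curve? Tight bounds for the k-criteria TSP(1,2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be the worst-case number of tours needed to approximate, within ratio $1+\varepsilon$, the Pareto curve of the $k$-criteria TSP(1,2) on $n$ cities. We determine $\ln N$ up to an absolute constant factor, for large $n$, whenever $\ln k$, $1/\varepsilon$ and $1/(1-\varepsilon)$ are at most $n^{1/20}$ and $(1-\varepsilon)k\ge 3/2$. In this range, for ratios bounded away from $4/3$ from above, a randomized algorithm finds such a curve in time polynomial in $N$ and in the input size. If $k/\ln n\to\infty$ and $\ln k=n^{o(1)}$, we also find the exact constant in the exponent, with a matching algorithm. This holds for tours at every fixed ratio in $[1.7,2)$, and for spanning trees with weights in a fixed interval $[1,R]$ at every fixed ratio in $(1,R)$. The lower bounds use no complexity assumption.

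## 1. Introduction

This paper studies the trade-off between the size and the accuracy of an approximate Pareto curve when the number of criteria is allowed to grow.

### 1.1. *The multi-criteria traveling salesman problem*

In the $k$-criteria TSP(1,2), each edge of a complete graph has $k$ distances, each equal to 1 or 2. A set of tours is an *$\varepsilon$-approximate Pareto curve* if every tour is matched by a member of the set within a factor $1+\varepsilon$ on all criteria at once. Any single tour achieves $\varepsilon=1$.

Angel, Bampis, Gourvès and Monnot [ANGEL, ANGEL 05] asked what error can be guaranteed with $r$ tours. They observed that counting solutions yields negative results independent of **NP**-hardness. Their lower bounds on $\varepsilon$ are $1-1/\lceil k/r\rceil$ for $r\le k$, and of order $k^{-2}r^{-1/(k-1)}$ for large $r$. Their algorithm KNN uses $k!$ tours and achieves $\varepsilon=(k-1)/(k+1)$. They left the gap between these results open.

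Manthey and Ram [MANTHEY 06] obtained $\varepsilon=1/3$ for every fixed $k$, with a randomized algorithm whose running time is exponential in $k$. We do not improve this ratio. Our concern is the number of tours, and the time, that a given ratio requires.

### 1.2. *The size of approximate Pareto curves*

The general upper bound of Papadimitriou and Yannakakis [PAPADIMITRIOU 00] is exponential in $k$. For convex maximization problems, Compton et al. [COMPTON 26] recently removed its dependence on the range of the objectives, obtaining $2^{O(k)}$ points for a constant ratio. Another line of work compares the output with the smallest curve of the given instance [DIAKONIKOLAS 09].

For bounded weights, the question is related to covering a convex hull by cubes [ALON 14]. Quasi-polynomial covers follow from sampling [LIPTON 94] or multiplicative weights [HARDT 10], and random $\pm1$ polytopes are known to have extremal entropy [MENDELSON 05]. We use these ideas for small $\varepsilon$. However, cubes approximate from both sides, whereas a Pareto curve approximates from one side only. This difference matters for the exact exponent and for ratios close to 2.

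### 1.3. *Results and organization of the paper*

Let $N=N(n,k,\varepsilon)$ be the least integer such that every instance with $n$ cities and $k$ criteria has an $\varepsilon$-approximate Pareto curve of at most $N$ tours. Put

$$\Phi(k,s)=\min\{k,s\}\,\ln\Big(1+\frac{\max\{k,s\}}{\min\{k,s\}}\Big).$$

For positive integers, this is $\ln\binom{k+s}{s}$ up to a constant factor.

Section 2 fixes the notation. Sections 3 and 4 prove matching lower and upper bounds:

$$\ln N=\Theta\big(\Phi(k,s)\big),\qquad s=\frac{\min\{(1-\varepsilon)k,\ \ln n\}}{\varepsilon\,\ln\frac1{1-\varepsilon}}. \tag{1}$$

Here $n$ is large, $(1-\varepsilon)k\ge3/2$, and $\ln k$, $1/\varepsilon$, $1/(1-\varepsilon)$ are at most $n^{1/20}$ (Theorem 2). If moreover $\varepsilon\ge 1/3+\eta$ for a fixed $\eta>0$, a curve can be computed in expected time $(Nnk)^{O(1)}$ (Theorem 3). There are two consequences.

– As $n\to\infty$, the best error achievable with $r$ tours is $(2r)^{-\Theta(1/k)}$. This answers the question of Angel et al. up to the constant in the exponent. In particular, for large $n$, the guarantee of KNN needs only $O(1)$ tours.

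– For fixed $\varepsilon$ and $\ln k\le n^{1/20}$, curves of polynomial size always exist if and only if $k=O(\ln n)$. When $k$ is part of the input, no polynomial-time algorithm achieves a fixed ratio below the trivial ratio 2.

Section 5 contains the main result. Suppose that $k/\ln n\to\infty$ and $\ln k=n^{o(1)}$. For every fixed $\varepsilon\in[0.7,1)$,

$$N=\Big(\frac{k}{\ln n}\Big)^{(1+o(1))\,\ln n/\kappa}, \tag{2}$$

where $\kappa$ is an explicit relative entropy depending only on the ratio. For every fixed $\alpha>0$, a curve can be computed in expected time $N^{1+\alpha}$ (Theorem 4). The running time is therefore optimal, including the constant in its exponent. For spanning trees with weights in $[1,R]$, the same holds for every fixed ratio in $(1,R)$ (Theorem 5). Section 6 lists what remains open.

## 2. Generalities

Let $E$ be the edge set of $K_n$, let $k\ge2$, and let $d_i(e)\in\{1,2\}$ be the $i$-th distance of $e$. The *gain* of $e$ is $a_i(e)=2-d_i(e)$. For $y\in\mathbb R^E$, write $d_i(y)=\sum_e d_i(e)y_e$, and similarly for any other function on $E$. We identify a tour with the probability vector that puts $1/n$ on each of its edges.

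For $0<\varepsilon<1$, set

$$\delta=1-\varepsilon,\qquad L=\ln(1/\delta),\qquad \lambda=\min\{\delta k,\ln n\},\qquad s=\lambda/(\varepsilon L).$$

A tour $T$ *approximates* $T^*$ if $d_i(T)\le(1+\varepsilon)d_i(T^*)$ for all $i$. Equivalently, $a_i(T)\ge\varphi(a_i(T^*))$ for all $i$, where

$$\varphi(g)=g-\varepsilon(2-g)=\delta-(1+\varepsilon)(1-g). \tag{3}$$

Call $i$ *critical* for $T^*$ if $a_i(T^*)\ge1-\delta$. By (3), each of the following conditions implies that $T$ approximates $T^*$:

(S1) $a_i(T)\ge a_i(T^*)-\varepsilon$ for every $i$;

(S2) $a_i(T)\ge\delta$ for every critical $i$.

**Assumptions.** Throughout, we assume:

(H) $n$ is sufficiently large, and $\ln k,\ 1/\varepsilon,\ 1/\delta\le n^{1/20}$.

The exact results concern the narrower regime:

(A) the ratio is fixed, $n\to\infty$, $k/\ln n\to\infty$ and $\ln k=n^{o(1)}$.

**The function $\Phi$.** We write $\asymp$ for equality up to absolute constant factors. Since $\Phi$ is nondecreasing in each argument and homogeneous of degree one, changing its arguments by constant factors changes it by a constant factor. We have

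$$s\asymp\min\{k,\ln n\}/\varepsilon^2\qquad\text{if }\varepsilon\le7/8, \tag{4}$$

$$\Phi(k,s)\asymp\lambda+\frac\lambda L\ln\frac{\delta k}{\lambda}\qquad\text{if }\varepsilon\ge1/24. \tag{5}$$

For (5), note that $s\asymp\lambda/L=O(k)$. Hence $\Phi(k,s)\asymp(\lambda/L)\ln(1+Lx)$ with $x=k/\lambda\ge e^L$. Finally, $x^{\min\{L,1\}}\le1+Lx\le x^2$ and $\ln x=L+\ln(\delta k/\lambda)$.

**The constant $\kappa$.** Let $\mathrm{KL}(y'\|y)=\sum_e y'_e\ln(y'_e/y_e)$, and let

$$\mathrm{kl}(g\|p)=g\ln\frac gp+(1-g)\ln\frac{1-g}{1-p}.$$

We use the standard inequalities $\mathrm{KL}(y'\|y)\ge\mathrm{kl}(a_i(y')\|a_i(y))$ and $\mathrm{kl}(g\|p)\ge2(g-p)^2$.

For $1<\rho<R$, put $c(g)=R-(R-1)g$ and define

$$\kappa(\rho,R)=\min\{\mathrm{kl}(g\|p):\ g,p\in[0,1],\ c(p)=\rho\,c(g)\}. \tag{6}$$

Along this segment, the objective tends to infinity as $p\to0$, and its derivative in $g$ tends to $+\infty$ as $g\to1$. So the minimum is attained at a pair with $0<p<g<1$.

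For tours, $\kappa$ means $\kappa(1+\varepsilon,2)$, and the constraint in (6) reads $p=\varphi(g)$. For example, $\kappa\approx1.196$ when $\varepsilon=0.7$.

## 3. Non-approximability with a limited number of tours

As in [ANGEL], we exhibit many target tours and show that no tour approximates more than a few of them. Our instances are random.

### 3.1. *Random instances*

Given a distribution $\mu$ on $\{0,1\}^k$, the *$\mu$-instance* draws the gain vectors $a(e)$ independently from $\mu$. For a distribution $\nu$ on $\{0,1\}^k$, let $\nu_i$ be the mean of coordinate $i$.

**LEMMA 1.–** *Fix $\xi\in(0,1/2]$, and put $\Lambda=n^{1-\xi}$ and $\zeta=n^{-\xi/5}$. Let $\mathcal V$ be a family of at most $\exp(n^{\xi/2})$ distributions, each satisfying $\nu\le\Lambda\mu$ pointwise. With probability $1-o(1)$, the $\mu$-instance has, for every $\nu\in\mathcal V$, a tour $T_\nu$ with $|a_i(T_\nu)-\nu_i|\le2\zeta$ for all $i$.*

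PROOF.– Fix $\nu$, and mark each edge $e$ with probability $\nu(a(e))/(\Lambda\mu(a(e)))$. Edges are then marked independently with probability $1/\Lambda$. Given the marks, the vectors on the marked edges are independent with law $\nu$.

Start at any vertex and repeatedly follow the first marked edge leading to an unvisited vertex. Each step examines only edges not examined before. Hence the path stops with at least $\zeta n$ vertices unvisited with probability at most $n\exp(-\zeta n/\Lambda)$.

Otherwise, at most $\zeta n+1$ further edges complete it to a tour. By Hoeffding's inequality, the mean of each $a_i$ along the path is within $\zeta/2$ of $\nu_i$, except with total probability $2k\exp(-\zeta^2n/4)$. Both failure probabilities are $o(1/|\mathcal V|)$. ∎

### 3.2. *Many criteria*

**LEMMA 2.–** *Let $\xi,\zeta$ be as in Lemma 1. Suppose that $0<p<p'<1$ and that the integers $1\le j\le h\le w\le k$ satisfy*

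$$\Pr[\mathrm{Bin}(h,p)=j]\ge n^{\xi-1},\qquad h\ln k\le n^{\xi/2},$$

$$\varphi(j/h-2\zeta)\ge p',\qquad w\big((n-1)\,\mathrm{kl}(p'\|p)-\ln k\big)\ge n\ln n .$$

*Then $N\ge(k/w)^h$.*

PROOF.– Let $\mu$ have independent coordinates of mean $p$. For each set $I$ of $h$ criteria, condition $\mu$ on having exactly $j$ ones in $I$. Lemma 1 gives tours $T_I$ with $a_i(T_I)\ge j/h-2\zeta$ for all $i\in I$. A tour approximating $T_I$ must have gain at least $p'$ on every criterion of $I$.

By the Chernoff bound, a given tour has gain at least $p'$ on $w$ given criteria with probability at most $\exp(-wn\,\mathrm{kl}(p'\|p))$. There are at most $n^{n-2}$ tours and $k^w$ sets of criteria. So, with probability at least $1-n^{-2}$, no tour has gain at least $p'$ on $w$ criteria.

Each tour then approximates $T_I$ for at most $\binom wh$ sets $I$. Therefore $N\ge\binom kh/\binom wh\ge(k/w)^h$. ∎

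### 3.3. *Few criteria*

In the next two lemmas we take $\xi=1/2$, so that $\zeta=n^{-1/10}$ is negligible compared with $\varepsilon$ and $\delta$.

**LEMMA 3.–** *If $\delta k\ge3/2$, then $\ln N=\Omega(\lambda)$.*

PROOF.– Put $b=\lceil3/(2\delta)\rceil\le k$, $h=\min\{\lfloor k/b\rfloor,\lfloor\ln n\rfloor\}$ and $r=\lfloor(4/3)^{h-1}\rfloor$. Then $h\asymp\lambda$.

A *box* in $\{1,\dots,b\}^h$ is a product of $h$ sets, each of size at most $3b/4$. Any $r$ boxes cover at most $3/4$ of the words, and there are at most $2^{hbr}$ choices of $r$ boxes. Since $2(3/4)^3<1$, a random list of $3hbr$ words is, with positive probability, covered by no $r$ boxes. Fix such a list. By (H), its length is at most $\sqrt n$.

Index $hb$ of the criteria by pairs $(j,u)$ with $j\le h$ and $u\le b$. Encode a word $v$ as the gain vector with ones exactly at the pairs $(j,v_j)$. Let $\mu$ be uniform on the list, and apply Lemma 1 to the point masses.

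A tour approximating $T_v$ has gain at least $\delta-4\zeta\ge8\delta/9$ on each $(j,v_j)$. For any tour and any $j$, the gains on $(j,1),\dots,(j,b)$ sum to 1. At most $9/(8\delta)\le3b/4$ of them reach $8\delta/9$. Thus the words served by one tour lie in a box, and $N\ge r+1\ge\max\{2,(4/3)^{h-1}\}$. ∎

### 3.4. *Small errors*

**LEMMA 4.–** *If $\varepsilon\le1/24$, then $\ln N=\Omega(\Phi(k,s))$.*

PROOF.– Put $k'=\lfloor k/2\rfloor$, $h=\lfloor\frac12\log_2n\rfloor$ and $q_0=\lfloor(24\varepsilon)^{-2}\rfloor$. Let

$$q=\min\{q_0,\lceil k'/h\rceil\},\qquad w=\min\{k',hq\},\qquad J=\lfloor1/(24\varepsilon\sqrt q)\rfloor\ge1 .$$

Under $\mu$, let $a_1,\dots,a_{k'}$ be independent fair bits, and let $a_{k'+i}=1-a_i$. Any remaining coordinate is zero. Write $\omega_i=2a_i-1$.

Take $I\subseteq\{1,\dots,k'\}$ of size $w$, and divide it into at most $h$ blocks of size at most $q$. For signs $(\sigma_i)_{i\in I}$, the function

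$$\prod_{\text{blocks }B}\Big(1+\operatorname{sgn}\sum_{i\in B}\sigma_i\omega_i\Big)$$

is a probability density with respect to $\mu$, bounded by $2^h\le\sqrt n$. Under this density, $\omega_i$ has mean zero for $i\notin I$. For $i\in B$, symmetry and Khintchine's inequality show that $\sigma_i\omega_i$ has mean

$$\frac1{|B|}\,\mathbb E_\mu\Big|\sum_{l\in B}\omega_l\Big|\ge\frac1{2\sqrt q}.$$

Convex combinations over the signs therefore realize any values $\nu_i$, $i\in I$, with $|\nu_i-\frac12|\le1/(4\sqrt q)$.

Let $\mathcal V$ contain one such distribution for each $I$ and each choice of values $\nu_i-\frac12\in\{\pm6\varepsilon,\dots,\pm6J\varepsilon\}$, $i\in I$. Then $\ln|\mathcal V|\le w\ln(2Jk)\le n^{1/4}$, so Lemma 1 applies.

Suppose that $T$ approximates $T_\nu$. Applying (3) to the criteria $i$ and $k'+i$ gives $|a_i(T)-\nu_i|\le2\varepsilon+2\zeta<3\varepsilon$ for all $i\le k'$. Thus $T$ determines $\nu$, and

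$$N\ge\binom{k'}{w}(2J)^w .$$

We conclude using (4). If $k'\ge hq_0$, then $w=hq_0\asymp s$ and $\ln N\ge w\ln(2k'/w)\ge\Phi(k',w)$. Otherwise $w=k'$ and $J^2\asymp s/k$, so $\ln N\ge k'\ln(2J)\asymp\Phi(k,kJ^2)$. ∎

### 3.5. *The lower bounds*

**THEOREM 1.–**

*(a) Under (H), if $\delta k\ge3/2$, then $\ln N=\Omega(\Phi(k,s))$.*

*(b) Under (A), for every $\varepsilon\in(0,1)$, we have $\ln N\ge(1-o(1))\,\kappa^{-1}\ln n\,\ln(k/\ln n)$.*

PROOF.– (a) By Lemma 4, we may assume that $\varepsilon\ge1/24$. If $\delta k\le25\ln n$, then Lemma 3 and (5) suffice. Otherwise, apply Lemma 2 with

$$\xi=\tfrac12,\quad p=\frac\delta{15},\quad p'=\frac\delta2,\quad j=h=\Big\lfloor\frac{\ln n}{2\ln(15/\delta)}\Big\rfloor,\quad w=\Big\lceil\frac{4\ln n}\delta\Big\rceil .$$

Its conditions follow from (H) and from $\mathrm{kl}(p'\|p)\ge p'(\ln(p'/p)-1)\ge\delta/2$. Here $h\asymp\lambda/L$ and $\ln(k/w)\ge\frac12\ln(\delta k/\lambda)$. This gives the second term of (5), and Lemma 3 gives the first.

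(b) Let $(g,p_0)$ attain the minimum in (6). Fix $0<p<p'<p_0=\varphi(g)$ and a small $\xi>0$. Take

$$h=\Big\lfloor\frac{(1-2\xi)\ln n}{\mathrm{kl}(g\|p)}\Big\rfloor,\qquad j=\lceil gh\rceil,\qquad w=\lceil C\ln n\rceil,$$

where $C$ is a sufficiently large constant. We have

$$\Pr[\mathrm{Bin}(h,p)=j]\ge\frac{\exp(-h\,\mathrm{kl}(j/h\|p))}{h+1}=n^{2\xi-1+o(1)}.$$

Hence Lemma 2 applies for large $n$, and $\ln N\ge h\ln(k/w)$. Now let $\xi\to0$ and $p\to p_0$. ∎

## 4. Algorithms for the k-criteria TSP(1,2)

A *2-matching* is a set of edges in which every vertex has degree at most 2. By Edmonds' theorem [EDMONDS 65], the convex hull $Q$ of the 2-matchings is described by $0\le x\le1$, the degree bounds, and the inequalities

$$x(E[U])+x(Z)\le|U|+(|Z|-1)/2 . \tag{7}$$

Here $U$ is a set of vertices, $E[U]$ is the set of edges inside $U$, and $Z$ is a set of edges leaving $U$ with $|Z|$ odd.

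Let $P$ be the set of probability vectors $y$ with $ny\in Q$. It contains all tours. The ellipsoid method allows us, in polynomial time, to decompose a point of $Q$ into vertices and to solve linear programs over $P$. It also solves convex programs over $P$ to any polynomial accuracy [GRÖTSCHEL 88].

### 4.1. *Rounding a fractional solution*

The first lemma uses the merging technique of [ARORA 02, CHEKURI 11].

**LEMMA 5.–** *Given $x\in Q$ and $b_1,\dots,b_k:E\to[0,1]$, one can find in expected polynomial time a 2-matching $F$ in the support of $x$ such that $\sum_{e\in F}b_i(e)\ge b_i(x)-O(n^{3/4}\ln n)$ for all $i$.*

PROOF.– Write $x$ as a convex combination of at most $n^2$ 2-matchings, and merge them along a binary tree of depth $O(\ln n)$. Let $\ell=\lfloor n^{1/4}\rfloor$.

To merge $F$ and $F'$, with coefficients $\beta$ and $\beta'$, pair at each vertex as many edges of $F\setminus F'$ as possible with edges of $F'\setminus F$. The pairs link the at most $2n$ edges of $F\triangle F'$ into alternating trails. Discard at most $4n/\ell$ edges so that the trails break into pieces of at most $\ell$ edges.

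Keep $F\cap F'$. Independently in each piece, keep the $F$-edges with probability $\beta/(\beta+\beta')$, and the $F'$-edges otherwise. At most one edge of each pair survives, so the result is a 2-matching. It receives the coefficient $\beta+\beta'$.

By Hoeffding's inequality, its $b_i$-value is more than $5n/\ell$ below the weighted mean for $F$ and $F'$ with probability at most $\exp(-n/\ell^3)=o(1/k)$. Repeat the merge until this happens for no $i$. Each level of the tree then loses at most $5n/\ell$. ∎

Breaking the cycles of a 2-matching can cost one third of the gain. For the exact exponent, we need to confine this loss to the edges of large fractional value.

**LEMMA 6.–** *Given $y\in P$, a tour $T$ with either of the following guarantees can be found in expected polynomial time.*

*(a) For all $i$, $a_i(T)\ge\frac23a_i(y)-n^{-1/5}$.*

*(b) Fix $\tau>0$. There is $\theta=\theta(\tau)>0$ such that, for large $n$, with $H=\{e:ny_e>\theta\}$ and for all $i$,*

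$$d_i(T)\le\sum_{e\notin H}d_i(e)y_e+\frac43\sum_{e\in H}d_i(e)y_e+\tau .$$

PROOF.– (a) Apply Lemma 5 to $x=ny$ and $b_i=a_i$. Delete a uniformly random edge from each cycle of $F$, and complete the remaining paths to a tour. In expectation, at most one third of each gain is deleted. Each cycle independently loses at most 1. By Hoeffding's inequality, with high probability all $k$ losses are within $n^{3/4}$ of their means. Repeat in case of failure.

(b) It suffices to obtain an error $O(\tau)$, with $\tau<1/2$. Put $x=ny$, and call $e$ *small* if $x_e<\tau^2$. Independently for each small edge, replace $x_e$ by $\tau^2$ with probability $x_e/\tau^2$, and by 0 otherwise. Call the result $x'$. With probability at least $1/2-o(1)$, the following three properties hold.

– The total excess of the degrees of $x'$ over 2 is at most $6\tau n$. Indeed, each degree has mean 2 and variance at most $2\tau^2$, so Markov's inequality applies.

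– For all $i$, $b_i(x')\ge b_i(x)-\tau n$, where $b_i=\frac23a_i$ on $H$ and $b_i=a_i$ elsewhere. By the Chernoff bound, this fails with probability at most $ke^{-n/2}$.

– The support of $x'$ has at most $\tau n$ cycles of length at most $1/\tau$ that use an edge outside $H$. Indeed, the edges are present independently, each with probability at most $x_e/\tau^2$. Viewing such a cycle as a path closed by an edge outside $H$, their expected number is at most $(n/\tau)(2/\tau^2)^{1/\tau}\theta/\tau^2$. We choose $\theta$ to make this at most $\tau n/4$.

Resample until these properties hold. Decrease the coordinates of $x'$ by at most $6\tau n$ in total, so that all degrees are at most 2. Then multiply by $1-\tau$, and call the result $z$.

We claim that $z\in Q$. The degree bounds give

$$z(E[U])+z(Z)\le(1-\tau)|U|+z(Z)/2 .$$

This implies (7) if $|U|\ge1/(2\tau)$. It also implies (7) if $Z$ contains a small edge, since then $z(Z)\le|Z|-1+\tau^2$. In the remaining case, the edges that are not small contribute at most $1-\tau$ times the right side of (7), because $x\in Q$. The small edges contribute at most $\tau^2|U|^2/2\le\tau|U|$. This proves the claim.

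Apply Lemma 5 to $z$ and the $b_i$, and break the cycles as in (a). At most $2\tau n$ cycles are longer than $1/\tau$ or use an edge outside $H$. All other cycles lie in $H$. Hence $a_i(T)\ge b_i(y)-O(\tau)$. Since $2-b_i(e)\le\frac43d_i(e)$ on $H$, the result follows. ∎

### 4.2. *A maximum entropy algorithm*

For $M\ge0$ and $y,y'\in P$, define

$$\Psi(y)=\sum_e y_e\ln y_e+Mn\|y\|_2^2,\qquad \Delta(y',y)=\mathrm{KL}(y'\|y)+Mn\|y'-y\|_2^2 .$$

The algorithm ENT takes a list $\mathcal C$ of linear constraints, the parameter $M$, and a number $\gamma>0$.

> **ENT**$(\mathcal C,M,\gamma)$
>
> For each $I\subseteq\mathcal C$ with $|I|\le(\ln n+M)/\gamma$ that is feasible in $P$:
>
> 1. Let $y_I$ minimize $\Psi$ over the points of $P$ satisfying $I$.
> 2. Compute a point $\tilde y_I\in P$ with $\|\tilde y_I-y_I\|_1\le1/n$.
> 3. Round $\tilde y_I$ by Lemma 6, and output the tour.

**Table 1.** *Algorithm* ENT.

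Its analysis rests on the projection inequality for entropy [CSISZÁR 75], used as in totally corrective boosting [WARMUTH 06].

**LEMMA 7.–** *Fix a tour $T^*$, and let $\mathcal C^*\subseteq\mathcal C$ be the constraints that it satisfies. Declare some subsets of $\mathcal C^*$ to be* good. *Suppose that for every other $I\subseteq\mathcal C^*$, there is a constraint in $\mathcal C^*$ such that every $y'\in P$ satisfying it has $\Delta(y',y_I)\ge\gamma$. Then* ENT *examines a good set.*

PROOF.– Start from $I=\emptyset$, and add such a constraint as long as $I$ is not good. The new minimizer $y'$ satisfies $I$, so the optimality of $y_I$ gives $\langle\nabla\Psi(y_I),y'-y_I\rangle\ge0$. Coordinates where $y_I$ vanishes can be ignored: they vanish on the whole feasible set, since $u\ln u$ has slope $-\infty$ at 0. Therefore

$$\Psi(y')-\Psi(y_I)\ge\Delta(y',y_I)\ge\gamma .$$

On $P$ we have $y_e\le1/n$. Thus the entropy lies between $\ln n$ and $2\ln n$, and $n\|y\|_2^2\le1$. So $\Psi$ varies by at most $\ln n+M$, which bounds the number of steps. ∎

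### 4.3. *A splitting algorithm*

When $\delta k$ is small, we need a number of tours independent of $n$. The algorithm SPLIT maintains a list $Y$ of points of $P$. A criterion $i$ is *served* when $\sum_{y\in Y}a_i(y)\ge1$. To *output a list* means to round its average by Lemma 6(a); an empty list gives an arbitrary tour.

The first call has $K=\{1,\dots,k\}$, an empty list, and $\sigma=\sigma_0$, the least power of two that is at least $\max\{1,32\delta k\}$.

> **SPLIT**$(K,\sigma,Y)$
>
> 1. While some $y\in P$ has $\sum_{i\in K}a_i(y)\ge\sigma/2$, append $y$ to $Y$ and remove the served criteria from $K$.
> 2. If $\sigma=1$, output $Y$ and return.
> 3. If $|K|<8\sigma$, consider every $K'\subseteq K$. If some $y\in P$ has $a_i(y)\ge1/2$ for all $i\in K'$, output the list $(Y,y,y)$. Then return.
> 4. Divide $K$ into $8\sigma$ blocks of nearly equal size. For each union $K'$ of $\sigma$ blocks, call SPLIT$(K',\sigma/2,Y)$.

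**Table 2.** *Algorithm* SPLIT.

**LEMMA 8.–** *If $\delta\le1/8$, then* SPLIT *returns an $\varepsilon$-approximate Pareto curve of $2^{O(\delta k)}$ tours, in expected time $2^{O(\delta k)}(nk)^{O(1)}$.*

PROOF.– A call with $\sigma\ge2$ has at most $2^{8\sigma}$ branches. The recursion thus has at most $2^{16(\sigma_0-1)}$ leaves, and $\sigma_0-1\le64\delta k$.

In step 4, each block has size at most $|K|/(4\sigma)$. At depth $j$ we therefore have $|K|\le k/4^j$ and $\sigma=\sigma_0/2^j$. A criterion contributes less than 2 to the sums of step 1 before it is removed. So step 1 appends at most $4|K|/\sigma\le4k/(2^j\sigma_0)$ points, and every list has length at most

$$8k/\sigma_0+2\le1/(2\delta).$$

Fix $T^*$, and consider a call in which $K$ contains all its unserved critical criteria. After step 1, $\sum_{i\in K}a_i(T^*)<\sigma/2$, so fewer than $\sigma$ critical criteria remain. If $\sigma=1$, none remains. In step 3, one branch serves them all. In step 4, one of the sets $K'$ contains them all.

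Hence some output list serves every critical criterion, and its average has gain at least $2\delta$ on each of them. The rounded tour has gain at least $\frac43\delta-n^{-1/5}\ge\delta$ there, which is (S2). ∎

### 4.4. *Matching the lower bounds*

The existence bound for $\varepsilon\le7/8$ is the standard multiplicative weights argument (see [HARDT 10]). It involves no rounding.

**LEMMA 9.–** *With $\ell=\lceil4\varepsilon^{-2}\ln n\rceil$, we have $N\le\min\big\{(1+1/\varepsilon)^k,\binom{2k+\ell}{\ell}\big\}$.*

PROOF.– For the first bound, cut $[0,1]^k$ into cubes of side $\varepsilon$. Keep one tour for each cube containing a gain vector, and use (S1).

For $u\in\mathbb Z^k$, let $q_u$ be the probability vector on $E$ proportional to $\exp(2\varepsilon\sum_iu_ia_i(e))$. Given a tour $T$, start from $u=0$. While some $i$ has $|a_i(T)-a_i(q_u)|>\varepsilon/2$, add the sign of this difference to $u_i$. By Hoeffding's lemma, each step decreases $\mathrm{KL}(T\|q_u)$ by at least

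$$2\varepsilon\cdot\varepsilon/2-(2\varepsilon)^2/8=\varepsilon^2/2.$$

Its initial value is at most $2\ln n$, so the process ends with $\|u\|_1\le\ell$. Two tours ending at the same $u$ have gains within $\varepsilon$ of each other. Keep one tour for each such $u$. ∎

**THEOREM 2.–** *Under (H), if $\delta k\ge3/2$, then $\ln N=\Theta(\Phi(k,s))$, with absolute constants.*

PROOF.– The lower bound is Theorem 1(a). For the upper bound, we distinguish three cases.

(i) If $\varepsilon\le7/8$, use (4) and Lemma 9, taking the first bound when $k\le\ln n$ and the second otherwise.

(ii) If $\delta\le1/8$ and $\delta k\le\ln n$, use (5) and Lemma 8.

(iii) If $\delta\le1/8$ and $\delta k>\ln n$, run ENT with $M=0$, $\gamma=L/4$, the $k$ constraints $a_i(y)\ge1-\delta$, and rounding (a). Given $T^*$, call $I$ good if $a_i(y_I)\ge2\delta$ for every critical $i$. A good set yields a tour satisfying (S2).

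If goodness fails at $i$, then any $y'$ with $a_i(y')\ge1-\delta$ satisfies

$$\mathrm{KL}(y'\|y_I)\ge\frac78\ln\frac1{2\delta}-\ln2\ge\frac L4,$$

because $\ln2\le L/3$. So Lemma 7 applies. The sets examined have size at most $4\ln n/L=O(s)$, and their number is $\exp(O(\Phi(k,s)))$. ∎

**THEOREM 3.–** *Fix $\eta>0$. Under (H), if $\delta k\ge3/2$ and $\varepsilon\ge1/3+\eta$, an $\varepsilon$-approximate Pareto curve of $N^{O(1)}$ tours can be computed in expected time $(Nnk)^{O(1)}$. The constants, and the threshold on $n$, depend only on $\eta$.*

PROOF.– Cases (ii) and (iii) above are algorithmic, so assume that $\varepsilon\le7/8$. Put $\tau=\eta/3$. Run ENT with $M=0$, $\gamma=2\tau^2$, rounding (a), and the $O(k)$ constraints $a_i(y)\ge v$ for $v\in\tau\mathbb Z\cap[0,1]$.

Call $I$ good if $a_i(y_I)\ge a_i(T^*)-2\tau$ for all $i$. A good set yields

$$a_i(T)\ge\tfrac23a_i(T^*)-\eta\ge a_i(T^*)-\varepsilon,$$

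which is (S1). If goodness fails at $i$, then a constraint satisfied by $T^*$ forces $a_i(y')\ge a_i(y_I)+\tau$. Hence $\mathrm{KL}(y'\|y_I)\ge2\tau^2$, and Lemma 7 applies.

We examine subsets of size $O(\ln n)$ of a set of size $O(k)$. Their number is $\exp(O(\Phi(k,\min\{k,\ln n\})))$, which is $N^{O(1)}$ by (4) and Theorem 2. ∎

We can now return to the question of [ANGEL]. Let $\varepsilon(r,k)$ be the infimum of the errors $\varepsilon$ such that $N(n,k,\varepsilon)\le r$ for all large $n$.

**COROLLARY 1.–** *For all $k\ge2$ and $r\ge1$, $\varepsilon(r,k)=(2r)^{-\Theta(1/k)}$, with absolute constants.*

PROOF.– Fix $k$ and $\varepsilon$, and let $n$ be large. Lemmas 8 and 9 give $N\le\varepsilon^{-Ck}$. If $\delta k\ge3/2$, then Theorem 1(a), with (4) and (5), gives $N\ge\varepsilon^{-ck}$. Here $c,C>0$ are absolute.

Take $\varepsilon=(2r)^{-\beta/k}$. For $\beta=1/(2C)$, we get $N\le\sqrt{2r}<r+1$. For $\beta=\max\{4,1/c\}$, we have $\delta k\ge k(1-2^{-4/k})\ge3/2$, and so $N\ge2r$. ∎

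**COROLLARY 2.–** *Fix $\varepsilon\in(0,1)$, and let $k=k(n)$ satisfy $\ln k\le n^{1/20}$. Then $N$ is polynomial in $n$ and $k$ if and only if $k=O(\ln n)$. In particular, when $k$ is part of the input, no polynomial-time algorithm lists an $\varepsilon$-approximate Pareto curve.*

PROOF.– If $k=O(\ln n)$, use Lemma 9. Otherwise $k/\ln n\to\infty$ along a subsequence. There Theorem 2 gives $\ln N=\Omega(\ln n\,\ln(k/\ln n))$, which is not $O(\ln(nk))$. ∎

## 5. The exact exponent

To match Theorem 1(b), each constraint added in Lemma 7 must increase $\Psi$ by almost $\kappa$. The following inequality lets us account for this increase edge by edge.

**LEMMA 10.–** *Let $1<\rho<R$ and $\kappa=\kappa(\rho,R)$. There are constants $t,A>0$ such that, for all $u,u'\ge0$ and $z\in[1,R]$,*

$$u'\ln\frac{u'}u-u'+u\ \ge\ \kappa u+tz(u-\rho u')+A(u'-u). \tag{8}$$

*If $R=2$ and $\rho\ge1.7$, then moreover $t(\rho-4/3)\ge\kappa$.*

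PROOF.– Let $(g,p)$ attain the minimum in (6). Put

$$W=\frac gp,\quad W'=\frac{1-g}{1-p},\quad t=\frac{W-W'}{R-1},\quad A=\ln W+\rho t,\quad B=W+t .$$

Along the constraint, $p$ has slope $\rho$ as a function of $g$. Stationarity therefore gives $\ln(W/W')=\rho(W-W')$.

The function $B-tz$ equals $W$ at $z=1$ and $W'$ at $z=R$. Hence $\ln(B-tz)=A-\rho tz$ at both endpoints. By concavity, $\ln(B-tz)\ge A-\rho tz$ on $[1,R]$. Moreover,

$$\kappa=g\ln W+(1-g)\ln W'=A-\rho t\,c(g),\qquad 1=pW+(1-p)W'=B-t\,c(p).$$

Since $c(p)=\rho\,c(g)$, we obtain $\kappa=A-B+1$.

For every $v>0$, the left side of (8) is at least $u'\ln v-u(v-1)$. Taking $v=B-tz$ proves (8).

Now let $R=2$ and $\rho=1+\varepsilon\ge1.7$. Then $p=\varphi(g)\le\delta g$, so $W\ge10/3$. Also $t\le W$. Therefore

$$t(\rho-\tfrac43)-\kappa=W-1-\ln W-\tfrac t3\ \ge\ \tfrac23W-1-\ln W .$$

The last expression is positive at $W=10/3$ and increasing beyond it. ∎

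### 5.1. *Analysis of* ENT *for tours*

The difficulty is that a fractional point may approximate $T^*$ while its rounding does not. By Lemma 6(b), the loss occurs on a set $H$ of $O(n)$ edges. The quadratic term of $\Psi$ makes any noticeable change on $H$ count as a full step, yet it adds only a constant to the range of $\Psi$. If there is no such change, the slack $\rho-4/3$ on $H$ forces a larger change on the other edges.

**THEOREM 4.–** *Fix $\varepsilon\in[0.7,1)$. Under (A),*

$$\ln N=(1+o(1))\,\frac{\ln n\,\ln(k/\ln n)}{\kappa(1+\varepsilon,2)} .$$

*For every fixed $\alpha>0$ and large $n$,* ENT *computes an $\varepsilon$-approximate Pareto curve in expected time at most $N^{1+\alpha}$.*

PROOF.– The lower bound is Theorem 1(b). Put $\rho=1+\varepsilon$, fix a small $\tau>0$, and take $\theta$ from Lemma 6(b). Run ENT with rounding (b), the constraints $d_i(y)\le v$ for $v\in\tau\mathbb Z\cap[1,3]$, and

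$$M=\lceil\kappa/(\theta\tau^2)\rceil,\qquad\gamma=\kappa-(8t+A)\tau>0 .$$

Fix $T^*$ and $I\subseteq\mathcal C^*$. Write $y=y_I$, and let $H$ be the set that Lemma 6(b) associates with $\tilde y_I$. Then $|H|\le n/\theta$. Split $d_i=d_i^H+d_i^{\bar H}$ into the contributions of $H$ and of its complement. For large $n$, the rounded tour satisfies

$$d_i(T)\le d_i^{\bar H}(y)+\tfrac43d_i^H(y)+2\tau .$$

Call $I$ good if the right side is at most $\rho\,d_i(T^*)$ for every $i$. A good set yields a tour approximating $T^*$.

Suppose that goodness fails at $i$. Choose the constraint $d_i(\cdot)\le v$ with $d_i(T^*)\le v<d_i(T^*)+\tau$. Every $y'\in P$ satisfying it has

$$d_i^{\bar H}(y)+\tfrac43d_i^H(y)\ge\rho\,d_i(y')-4\tau . \tag{9}$$

We show that $\Delta(y',y)\ge\gamma$. This is immediate if $Mn\|y'-y\|_2^2\ge\kappa$. Otherwise, the Cauchy–Schwarz inequality gives

$$\sum_{e\in H}|y'_e-y_e|\le\sqrt{\frac n\theta\cdot\frac\kappa{Mn}}\le\tau . \tag{10}$$

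Let $h=\sum_{e\in H}y_e$. By (9), (10) and $d_i^H(y)\ge h$,

$$d_i^{\bar H}(y)-\rho\,d_i^{\bar H}(y')\ \ge\ \rho\,d_i^H(y')-\tfrac43d_i^H(y)-4\tau\ \ge\ (\rho-\tfrac43)h-8\tau . \tag{11}$$

Now $\mathrm{KL}(y'\|y)$ is the sum over all edges of the nonnegative terms $y'_e\ln(y'_e/y_e)-y'_e+y_e$. Drop the terms in $H$, and apply (8) to the others with $z=d_i(e)$. By (10), the masses of $y$ and $y'$ outside $H$ differ by at most $\tau$. With (11), we obtain

$$\mathrm{KL}(y'\|y)\ \ge\ \kappa(1-h)+t\big((\rho-\tfrac43)h-8\tau\big)-A\tau\ =\ \gamma+h\big(t(\rho-\tfrac43)-\kappa\big).$$

By Lemma 10, this is at least $\gamma$. Lemma 7 now shows that ENT returns an $\varepsilon$-approximate Pareto curve.

It remains to count. With $\ell=\lfloor(\ln n+M)/\gamma\rfloor$, the algorithm examines at most $(e|\mathcal C|/\ell)^\ell$ sets. Since $M$ is constant and $|\mathcal C|=O(k)$, the logarithm of this number is

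$$(1+o(1))\,\gamma^{-1}\ln n\,\ln(k/\ln n).$$

Each set takes expected time $(nk)^{O(1)}$, which is $N^{o(1)}$ under (A). Since $\gamma\to\kappa$ as $\tau\to0$, both statements follow. ∎

### 5.2. *Spanning trees*

The restriction $\varepsilon\ge0.7$ comes only from breaking short cycles, so it disappears for spanning trees. Consider $k$ weight functions $d_i$ on $K_n$ with values in $[1,R]$. Let $N_{\rm ST}$ be the worst-case number of spanning trees needed to approximate every spanning tree within ratio $\rho$ on all criteria.

**THEOREM 5.–** *Fix $1<\rho<R$. Under (A),*

$$\ln N_{\rm ST}=(1+o(1))\,\frac{\ln n\,\ln(k/\ln n)}{\kappa(\rho,R)} .$$

*For every fixed $\alpha>0$ and large $n$, such a set of trees can be computed in expected time $N_{\rm ST}^{1+\alpha}$ times a polynomial in the input length.*

PROOF.– Identify a tree with the uniform probability vector on its edges.

For the lower bound, use the instances of Lemma 2 with weights $R-(R-1)a_i(e)$, and define $\varphi$ by $c(\varphi(g))=\rho\,c(g)$. Deleting an edge from a target tour gives a tree and changes its gains by $O(1/n)$. The last condition of Lemma 2 also suffices for a union bound over the $n^{n-2}$ trees, each with $n-1$ edges. The proof of Theorem 1(b) then applies, since the strict inequality $p'<\varphi(g)$ absorbs the $O(1/n)$ term.

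For the upper bound, let $P$ be the convex hull of the trees. Randomized swap rounding [CHEKURI 10] turns a point of the spanning tree polytope into a random tree with the same marginals. It satisfies the Chernoff bounds for every linear function with coefficients in $[0,1]$. Thus, for fixed $\tau>0$ and any $y\in P$, we can find in expected polynomial time a tree with $d_i(T)\le d_i(y)+\tau$ for all $i$.

Run ENT with this rounding, the constraints $d_i(y)\le v$ for $v\in\tau\mathbb Z\cap[1,R+1]$, and

$$M=0,\qquad \gamma=\kappa-t(\rho+2)\tau .$$

The entropy still varies by at most $\ln n$ on $P$, so Lemma 7 remains valid. Call $I$ good if $d_i(y_I)+2\tau\le\rho\,d_i(T^*)$ for all $i$.

If goodness fails at $i$, a constraint satisfied by $T^*$ forces $d_i(y_I)-\rho\,d_i(y')\ge-(\rho+2)\tau$. Summing (8) over all edges gives $\mathrm{KL}(y'\|y_I)\ge\gamma$. We conclude by counting as in Theorem 4. ∎

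## 6. Concluding remarks

Angel et al. proposed the size of the output as a source of negative results. In the ranges of Theorems 3 to 5, it accounts for the whole worst-case running time, up to a polynomial in Theorem 3 and up to an arbitrarily small change of the exponent in Theorems 4 and 5.

Two questions remain. First, for tours with $\varepsilon<0.7$, we have proved the lower bound in (2), but the upper bound only up to a constant factor in the exponent. We do not know whether short cycles can make $N$ larger than (2) in this range. Second, the exact exponent is unknown when $k=O(\ln n)$, as are the best constants in Corollary 1.

## 7. Bibliography

[ALON 14] ALON N., LEE T., SHRAIBMAN A., "The cover number of a matrix and its algorithmic applications", *Proc. of APPROX/RANDOM*, 2014.

[ANGEL] ANGEL E., BAMPIS E., GOURVÈS L., MONNOT J., "(Non)-Approximability results for the multi-criteria Min and Max TSP(1,2)", book chapter.

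[ANGEL 05] ANGEL E., BAMPIS E., GOURVÈS L., MONNOT J., "(Non)-Approximability for the multi-criteria TSP(1,2)", *Proc. of FCT*, LNCS 3623, p. 329–340, 2005.

[ARORA 02] ARORA S., FRIEZE A., KAPLAN H., "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems", *Mathematical Programming*, vol. 92, 2002.

[CHEKURI 10] CHEKURI C., VONDRÁK J., ZENKLUSEN R., "Dependent randomized rounding via exchange properties of combinatorial structures", *Proc. of FOCS*, 2010.

[CHEKURI 11] CHEKURI C., VONDRÁK J., ZENKLUSEN R., "Multi-budgeted matchings and matroid intersection via dependent rounding", *Proc. of SODA*, 2011.

[COMPTON 26] COMPTON S., LUGOSI G., MOURTADA J., QIAN J., ZHIVOTOVSKIY N., "Ratio covers of convex sets and optimal mixture density estimation", arXiv:2602.16142, 2026.

[CSISZÁR 75] CSISZÁR I., "I-divergence geometry of probability distributions and minimization problems", *Annals of Probability*, vol. 3, 1975.

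[DIAKONIKOLAS 09] DIAKONIKOLAS I., YANNAKAKIS M., "Small approximate Pareto sets for bi-objective shortest paths and other problems", *SIAM Journal on Computing*, vol. 39, 2009.

[EDMONDS 65] EDMONDS J., "Maximum matching and a polyhedron with 0,1-vertices", *Journal of Research of the National Bureau of Standards*, vol. 69B, 1965.

[GRÖTSCHEL 88] GRÖTSCHEL M., LOVÁSZ L., SCHRIJVER A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[HARDT 10] HARDT M., ROTHBLUM G., "A multiplicative weights mechanism for privacy-preserving data analysis", *Proc. of FOCS*, 2010.

[LIPTON 94] LIPTON R., YOUNG N., "Simple strategies for large zero-sum games with applications to complexity theory", *Proc. of STOC*, 1994.

[MANTHEY 06] MANTHEY B., SHANKAR RAM L., "Approximation algorithms for multi-criteria traveling salesman problems", *Proc. of WAOA*, LNCS 4368, 2006; arXiv:cs/0606040.

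[MENDELSON 05] MENDELSON S., PAJOR A., RUDELSON M., "The geometry of random {−1,1}-polytopes", *Discrete & Computational Geometry*, vol. 34, 2005.

[PAPADIMITRIOU 00] PAPADIMITRIOU C. H., YANNAKAKIS M., "On the approximability of trade-offs and optimal access of web sources", *Proc. of FOCS*, p. 86–92, 2000.

[WARMUTH 06] WARMUTH M., LIAO J., RÄTSCH G., "Totally corrective boosting algorithms that maximize the margin", *Proc. of ICML*, 2006.
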